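\documentclass{article}

\usepackage[a4paper, total={7in, 8in}]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{lmodern}
\usepackage{dsfont}

\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\C{\mathbb{C}}
\newcommand\V{\mathcal{V}}
\newcommand\proba{\mathbb{P}}
\newcommand\e{\mathrm{e}}
\newcommand\ind{\mathds{1}}
\newcommand\eps{\varepsilon}
\renewcommand\Re{\operatorname{Re}}
\renewcommand\Im{\operatorname{Im}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{A complex-analytic version of the subexponential Cramér theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

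\begin{abstract}
Let $X$ be symmetric, let $\alpha\in(0,1)$, and suppose that the moment generating function $M=\e^{\lambda}$ of $\mathrm{sign}(X)|X|^\alpha$ has abscissa of convergence $\xi\in(0,+\infty)$. Ferré obtained a large deviations principle at speed $n^\alpha$ for the mean of independent copies of $X$, under conditions that include boundedness and monotonicity of the relative variance $\V=\lambda''/(\lambda')^2$. We ask how far $M$ must extend past the line $\Re\eta=\xi$ for these conditions to be relaxed. If $\lambda$ is steep and $\V$ is bounded near $\xi$, it suffices that the radius of analyticity $\varrho(t)$ of $M$ at $\xi+it$ satisfies $\int_0\varrho(t)t^{-2}dt=+\infty$, and no monotone lower bound on $\varrho$ with a convergent integral is sufficient. If $\lambda$ is steep and $\V=\mathrm{o}(\lambda')$, a condition proposed by Ferré, then a continuation with polynomial growth to a sector with vertex $\xi$ guarantees the principle exactly when the opening exceeds $4\pi/3$. We find the critical opening for every positive power of $\lambda'$. An opening larger than $2\pi$ is sufficient by itself, whereas on the slit plane no majorant of $\V$ tending to infinity is sufficient.
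\end{abstract}

\section{Introduction}

One reason for the success of Cramér's theorem is that it reads the large deviations of an empirical mean from a single function, the free energy, which is often easier to reach than the distribution~\cite{DZ}. For stretched exponential variables the deviation is produced by one summand, and the usual theorems start from an estimate on the tail of this summand~\cite{Nagaev,GRR,BKLP,GPT}, or from analytic properties of its probability mass function~\cite{EJU}.

Ferré~\cite{Ferre} brought the free energy back into this setting. He considers the free energy $\lambda_\alpha$ of $\mathrm{sign}(X)|X|^\alpha$, whose domain is an interval $(-\xi,\xi)$, and obtains a large deviations principle (LDP) at speed $n^\alpha$ with rate function $\xi|x|^\alpha$. His main hypothesis is that the relative variance $\V=\lambda_\alpha''/(\lambda_\alpha')^2$ is bounded and non-increasing near $\xi$. He suggests that monotonicity is only a convenience, and that boundedness might be weakened to $\V=\mathrm{o}(\lambda_\alpha')$.

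The underlying problem is Tauberian, since the abscissa of convergence of a Laplace transform determines only an upper limit for the decay rate of the tail. This upper limit is known to be a limit when the transform has a pole at its abscissa (Nakagawa~\cite{Nakagawa}, see also Mimica~\cite{Mimica}), and under regular variation hypotheses (Benaim and Friz~\cite{BF}). These criteria prescribe the type of the singularity, as does singularity analysis~\cite{FO} when it is used to obtain lower bounds.

Here we ask what can be deduced from the \emph{location} of the singularities. Given only an upper bound on $\V$, how far must the moment generating function extend in the complex plane for the LDP to hold? Without any extension, both suggestions of~\cite{Ferre} turn out to be false. Each becomes true beyond a sharp threshold. For bounded $\V$ the threshold is the divergence of a Dini integral. No growth condition is needed there, and singularities may accumulate at $\xi$. For $\V=\mathrm{o}(\lambda_\alpha')$ and extensions of polynomial growth, the threshold is a sector of opening $4\pi/3$. Beyond a full turn, no condition on $\V$ is left.

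The proofs start from the observation that the LDP fails precisely when the distribution has gaps of the kind met in Ostrowski's theory of overconvergence~\cite{Ostrowski,Bourion}. From that theory we borrow the idea of cutting the transform at a gap and applying the maximum principle to the remainder. We show that analytic continuation forces a gap to widen, at a rate set by the geometry of the domain, until the relative variance detects it. To our knowledge, this trade-off between continuation and relative variance has not been studied before.

Section~\ref{sec:main} states the results and Section~\ref{sec:examples} applies them to two classes of equations. The sufficient conditions and the counterexamples are established in Section~\ref{sec:proof}. Section~\ref{sec:discussion} lists some remaining questions.

\section{Large deviations from analytic continuation}
\label{sec:main}

Let $(X_i)_{i\geq1}$ be independent copies of a real random variable $X$, and let $S_n=\frac1n\sum_{i=1}^nX_i$. With the notation of~\cite{Ferre}, we set $\phi_\alpha(x)=\mathrm{sign}(x)|x|^\alpha$ and
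\[
Y=\phi_\alpha(X),\qquad M(\eta)=\E\big[\e^{\eta Y}\big],\qquad \lambda_\alpha=\log M,\qquad \V=\frac{\lambda_\alpha''}{(\lambda_\alpha')^2}.
\]
The following assumption is in force throughout.

\begin{assumption}
\label{as:basic}
The variable $X$ is symmetric, and $\alpha\in(0,1)$ is such that $\xi=\sup\{\eta\in\R:\ M(\eta)<+\infty\}$ belongs to $(0,+\infty)$.
\end{assumption}

The function $M$ is then holomorphic in the strip $|\Re\eta|<\xi$, and $M\geq1$ on $(-\xi,\xi)$. The free energy is \emph{steep} if $\lambda_\alpha'(\eta)\to+\infty$ as $\eta\uparrow\xi$. This is automatic when $M(\xi)=+\infty$. The property we are interested in is
\begin{equation}
\label{eq:LDP}
(S_n)\ \text{satisfies the LDP at speed $n^\alpha$ with rate function}\ I_\alpha(x)=\xi|x|^\alpha.
\end{equation}
We measure the extension of $M$ past the line $\Re\eta=\xi$ in two ways.

\begin{definition}
\label{def:cont}
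For $t\in(0,\xi)$, the radius of analyticity $\varrho(t)$ is the largest $r\in[0,t]$ such that $M$ extends holomorphically from the left half of the disc $|\eta-\xi-it|<r$ to the whole disc.

For $p>1$, we say that $M$ has a continuation of opening $p\pi$ if, for some $r>0$, the function $s\mapsto M(\xi-s)$ extends holomorphically from small positive $s$ to the sector
\[
\{0<|s|<r,\ |\arg s|<p\pi/2\}
\]
of the Riemann surface of the logarithm. The continuation is tempered if for each $p'<p$ there is $A$ such that $M(\xi-s)=\mathrm{O}(|s|^{-A})$ as $s\to0$ with $|\arg s|\leq p'\pi/2$.
\end{definition}

The function $\varrho$ is $1$-Lipschitz, and it vanishes at the singular points of the line.

We call \emph{counterexample} a variable $X$ satisfying Assumption~\ref{as:basic} with $M(\xi)=+\infty$, for which $(S_n)$ satisfies no LDP at speed $n^\alpha$, whatever the rate function. The counterexamples below exist for every prescribed $\alpha\in(0,1)$ and $\xi>0$.

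\begin{theorem}[Bounded relative variance]
\label{th:dini}
\leavevmode
\begin{enumerate}
\item[(i)] Let Assumption~\ref{as:basic} hold, with $\lambda_\alpha$ steep and $\V$ bounded near $\xi$. Then~\eqref{eq:LDP} holds provided that
\begin{equation}
\label{eq:dini}
\int_0^\xi\frac{\varrho(t)}{t^2}\,dt=+\infty.
\end{equation}
\item[(ii)] Let $\psi:(0,1]\to[0,+\infty)$ be non-decreasing with $\int_0^1\psi(t)t^{-2}dt<+\infty$, and let $\eps>0$. There is a counterexample such that $\varrho\geq\psi$ near $0$, and such that, near $\xi$, $\lambda_\alpha''$ is increasing and $|\V-1|\leq\eps$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Polynomial relative variance]
\label{th:power}
Let $\gamma>0$ and $p_\gamma=\dfrac{2+2\gamma}{2+\gamma}\in(1,2)$.
\begin{enumerate}
\item[(i)] Let Assumption~\ref{as:basic} hold, with $\lambda_\alpha$ steep and $\V=\mathrm{O}\big((\lambda_\alpha')^\gamma\big)$ as $\eta\uparrow\xi$. If $M$ has a tempered continuation of opening larger than $p_\gamma\pi$, then~\eqref{eq:LDP} holds.
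\item[(ii)] There is a counterexample such that $\V=\mathrm{o}\big((\lambda_\alpha')^\gamma\big)$ as $\eta\uparrow\xi$ and $M$ has a tempered continuation of opening $p_\gamma\pi$.
\end{enumerate}
\end{theorem}

\begin{theorem}[A full turn]
\label{th:turn}
\leavevmode
\begin{enumerate}
\item[(i)] Let Assumption~\ref{as:basic} hold. If $M$ has a continuation of opening larger than $2\pi$, then~\eqref{eq:LDP} holds.
\item[(ii)] Let $\omega:(0,+\infty)\to(0,+\infty)$ be non-decreasing and unbounded. There is a counterexample such that $\V\leq\omega(\lambda_\alpha')$ near $\xi$ and $M$ extends holomorphically to $\C\setminus\{\eta\in\R:|\eta|\geq\xi\}$.
\end{enumerate}
\end{theorem}

We comment on these statements before turning to applications.

\begin{remark}
\leavevmode
\begin{itemize}
\item Any continuation of opening larger than $\pi$ gives $\varrho(t)\geq ct$ for small $t$, hence~\eqref{eq:dini}. Much less is needed: the bound $\varrho(t)\geq t/\log(1/t)$ near $0$ is sufficient, while $\varrho(t)\geq t/\log^2(1/t)$ is not.

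\item The variable of Theorem~\ref{th:dini}(ii) meets all the hypotheses of~\cite[Theorem~1]{Ferre} except the monotonicity of $\V$, which therefore cannot simply be dropped. As $\V$ is bounded above and below, the lower bound argument of~\cite{Ferre} would apply to this variable. The step that fails is the estimate of a two-sided deviation of the tilted variable by the Chernoff bound for one side. The theorem of~\cite{Ferre} is nevertheless true, because a bounded monotone $\V$ converges (Lemma~\ref{lem:limit} in Appendix~\ref{sec:appendix}).

\item The condition proposed in~\cite[Remark~1]{Ferre} is $\V=\mathrm{o}(\lambda_\alpha')$ along the points where $\lambda_\alpha'=(nx)^\alpha$. The proof of Theorem~\ref{th:power}(i) needs the bound on $\V$ only at such points. For steep free energies with a tempered continuation, this condition is thus sufficient exactly when the opening exceeds $p_1\pi=4\pi/3$.

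\item By Theorem~\ref{th:turn}(ii), the word ``tempered'' cannot be removed from Theorem~\ref{th:power}(i). In the absence of a growth condition, boundedness is the optimal upper bound on $\V$ over the whole range of domains from~\eqref{eq:dini} to the slit plane.

\item In each part (i) we prove that $\log\proba(Y\geq y)\sim-\xi y$. In particular, after symmetrization, Theorem~\ref{th:turn}(i) extends~\cite[Theorem~3]{Nakagawa} from poles to all isolated singularities, including essential singularities and branch points. This part is close to classical results on gaps and singularities of power series~\cite{Polya,Bourion}. The main new statements are Theorems~\ref{th:dini} and~\ref{th:power}.
\end{itemize}
\end{remark}

\section{Two applications}
\label{sec:examples}

The results are convenient when $M$ is known through an equation, because an equation often locates the singularities without describing them.

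\begin{prop}[Differential and algebraic equations]
\label{prop:ode}
Let Assumption~\ref{as:basic} hold. Suppose that $f=M$ or $f=\lambda_\alpha$ satisfies, on an interval $(\xi-r,\xi)$, one of the equations
\[
a_df^{(d)}+\dots+a_1f'+a_0f=g,\qquad a_df^d+\dots+a_1f+a_0=0,
\]
where $d\geq1$, the functions $a_j$ and $g$ are holomorphic near $\xi$, and $a_d\not\equiv0$. Then~\eqref{eq:LDP} holds.
\end{prop}

The powers of exponential and Gaussian variables studied in~\cite{Ferre} have an algebraic $M$, so they are covered without computing $\V$. Steepness is not required, and $\xi$ may be an irregular singular point of the differential equation.

Our second application concerns discrete scale invariance. In this situation $M$ may oscillate log-periodically, and its singularities may accumulate at $\xi$.

\begin{prop}[Renormalization equations]
\label{prop:renorm}
Let Assumption~\ref{as:basic} hold with $M(\xi)=+\infty$. Suppose that, for small $s>0$,
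\begin{equation}
\label{eq:renorm}
M(\xi-s)=f(s)M(\xi-bs)+g(s),
\end{equation}
where $b>1$, the functions $f$ and $g$ are holomorphic near $0$, and $f(0)>1$. Then either~\eqref{eq:LDP} holds, or every point of the line $\Re\eta=\xi$ close enough to $\xi$ is singular for $M$.
\end{prop}

The second alternative cannot be omitted. The law $\proba(Y=\pm b^k)\propto b^k\exp(-\xi b^k)$, $k\geq0$, satisfies~\eqref{eq:renorm} with $f=b$, and it is a counterexample by Lemma~\ref{lem:gaps} below.

\begin{proof}[Proof of Propositions~\ref{prop:ode} and~\ref{prop:renorm}]
In Proposition~\ref{prop:ode}, we may take the algebraic equation to be irreducible over the germs of meromorphic functions at $\xi$. Choose a punctured disc around $\xi$ on which the leading coefficient, and the discriminant in the algebraic case, do not vanish. The solution $f$ continues along every path in this punctured disc. Hence $M$ has continuations of every opening, and Theorem~\ref{th:turn}(i) applies.

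For Proposition~\ref{prop:renorm}, write $F(s)=M(\xi-s)$, which is convex and decreasing on $(0,\xi)$. Since $F(s)\to+\infty$ as $s\downarrow0$, we have $F(s)/F(bs)\to f(0)>1$. For small $s$, convexity then gives
\[
|F'(s)|\geq\frac{F(s)-F(bs)}{(b-1)s}\geq c\,\frac{F(s)}{s}.
\]
On the disc $|z-s|\leq(1-1/b)s$ we have $|F(z)|\leq F(s/b)\leq CF(s)$, so $F''(s)\leq CF(s)/s^2$ by Cauchy's estimate. Thus $1+\V=FF''/(F')^2$ is bounded near $\xi$.

Next, \eqref{eq:renorm} shows that $\varrho(t/b)\geq\varrho(t)/b$ for all $t$ below some $t_1>0$. If $\varrho(t_0)>0$ for one $t_0<t_1$, the integral of $\varrho(t)t^{-2}$ over $[t_0b^{-k-1},t_0b^{-k}]$ is positive for $k=0$ and non-decreasing in $k$. So~\eqref{eq:dini} holds and Theorem~\ref{th:dini}(i) applies.
\end{proof}

\section{Proof of Theorems~\ref{th:dini}, \ref{th:power} and~\ref{th:turn}}
\label{sec:proof}

By the definition of $\xi$,
\begin{equation}
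\label{eq:limsup}
\limsup_{y\to+\infty}\frac1y\log\proba(Y\geq y)=-\xi.
\end{equation}
We say that $Y$ \emph{has gaps} if the corresponding lower limit is strictly smaller than $-\xi$. The next lemma reduces all our statements to this property. Its first half is essentially known~\cite{GRR,BKLP}, and we prove both halves in Appendix~\ref{sec:appendix}.

\begin{lemma}
\label{lem:gaps}
If $Y$ has no gaps, then~\eqref{eq:LDP} holds. If $Y$ has gaps, then $(S_n)$ satisfies no LDP at speed $n^\alpha$.
\end{lemma}

\subsection{Proof of the sufficient conditions}

In this subsection we suppose that $Y$ has gaps, and derive a contradiction from each set of hypotheses. There are three steps:
\begin{itemize}
\item show that a long interval of small mass makes $\V$ large;
\item cut the transform at a gap, so that the remainder is exponentially small in a half-plane;
\item spread this smallness over the domain of continuation, which widens the gap.
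\end{itemize}
We work with
\[
\nu(dy)=\e^{\xi y}\,\proba(Y\in dy),\qquad F(s)=M(\xi-s)=\int_\R\e^{-sy}\,\nu(dy),\quad 0<\Re s<2\xi.
\]
By conjugation symmetry, $F$ extends to the disc $|s-it|<\varrho(t)$. The letter $C$ denotes constants that may change from line to line.

\subsubsection*{Relative variance across an interval of small mass}

\begin{lemma}
\label{lem:hole}
Suppose that $\lambda_\alpha$ is steep, that $0<a<b$, and that $\nu([a,b])\leq a/(2b)$. At the point $\eta\in(0,\xi)$ where $\lambda_\alpha'(\eta)=2a$, it holds $1+\V(\eta)\geq b/(8a)$.
\end{lemma}

\begin{proof}
The tilted law $\e^{\eta y}\proba(Y\in dy)/M(\eta)$ has mean $2a$ and second moment $4a^2(1+\V(\eta))$. It is dominated by $\nu$ on $[0,+\infty)$. Integrating against it the inequality $y\leq a+b\ind_{[a,b]}(y)+y^2/b$, valid for all $y\in\R$, we get $2a\leq a+a/2+4a^2(1+\V(\eta))/b$.
\end{proof}

\subsubsection*{Cutting the transform at a gap}

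Since $Y$ has gaps, there are $c>0$ and a sequence of values $T\to+\infty$ such that
\begin{equation}
\label{eq:gap}
\proba(Y\geq T)\leq\e^{-(1+2c)\xi T}.
\end{equation}
All limits in $T$ are taken along this sequence. Define
\[
F_T(s)=\int_{y<T}\e^{-sy}\,\nu(dy),\qquad G_T(s)=\int_{y\geq T}\e^{-s(y-T)}\,\nu(dy),\qquad u_T=\frac1T\log|G_T|.
\]
The function $F_T$ is holomorphic for $\Re s<2\xi$, and $G_T$ is holomorphic for $\Re s>0$. The identity
\begin{equation}
\label{eq:split}
G_T(s)=\e^{Ts}\big(F(s)-F_T(s)\big)
\end{equation}
continues $G_T$ wherever $F$ is continued, and $u_T$ is subharmonic there. We only use the discs of Definition~\ref{def:cont} and sectors of opening less than $3\pi$. Hence $G_T$ is given by its integral at every point with $\Re s>0$ that we consider.

For $\eps\in(0,\xi)$, the definitions give
\begin{equation}
\label{eq:apriori}
|G_T(s)|\leq\e^{\eps T}F(\eps)\ \text{ if }\Re s\geq\eps,\qquad\quad |\e^{Ts}F_T(s)|\leq\e^{\eps T}F(\eps)\ \text{ if }\Re s\leq\eps.
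\end{equation}
With~\eqref{eq:split}, we obtain on the whole domain of continuation
\begin{equation}
\label{eq:global}
|G_T(s)|\leq\e^{\eps T}\big(F(\eps)+|F(s)|\big).
\end{equation}
As $\eps$ is arbitrary, every compact subset $K$ of this domain satisfies
\begin{equation}
\label{eq:compact}
\limsup_T\ \sup_K u_T\leq0.
\end{equation}

The gap improves this bound to the right of the imaginary axis. By~\eqref{eq:gap}, $\nu([T,(1+c)T])\leq\e^{-c\xi T}$. For $0<\eps<\sigma\leq\xi$, splitting the integral at $(1+c)T$ gives
\[
G_T(\sigma)\leq\e^{-c\xi T}+F(\eps)\,\e^{\eps(1+c)T-c\sigma T}.
\]
Since $|G_T(s)|\leq G_T(\sigma)$ when $\Re s\geq\sigma$, and $\eps$ is arbitrary, we conclude that
\begin{equation}
\label{eq:small}
\forall\,\sigma\in(0,\xi],\qquad \limsup_T\ \sup_{\Re s\geq\sigma}u_T(s)\leq-c\sigma.
\end{equation}

\subsubsection*{Widening the gap: proof of Theorem~\ref{th:dini}(i)}

We claim that, for all $\sigma,t\in(0,\xi)$,
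\begin{equation}
\label{eq:line}
\limsup_T u_T(\sigma+it)\leq-\frac{c\,\varrho(t)}{2\pi}.
\end{equation}
If $\sigma\geq\varrho(t)/2$, this follows from~\eqref{eq:small}. Otherwise, the closed disc of center $\sigma+it$ and radius $\varrho(t)/2$ lies in the disc $|s-it|<\varrho(t)$. By~\eqref{eq:compact} and~\eqref{eq:small}, the functions $u_T$ are uniformly bounded above on its boundary, and $\limsup_Tu_T(s)\leq-c\max(\Re s,0)$ there. The sub-mean value inequality and Fatou's lemma give
\[
\limsup_Tu_T(\sigma+it)\leq-\frac{c}{2\pi}\int_{-\pi/2}^{\pi/2}\frac{\varrho(t)}{2}\cos\theta\,d\theta,
\]
which is~\eqref{eq:line}.

The function $G_T$ is bounded and holomorphic on the half-plane $\Re s\geq\sigma$, so $u_T$ is dominated there by the Poisson integral of its boundary values:
\[
u_T(2\sigma)\leq\frac1\pi\int_\R\frac{\sigma}{\sigma^2+t^2}\,u_T(\sigma+it)\,dt.
\]
For large $T$ the integrand is non-positive, by~\eqref{eq:small}. We keep only $t\in(\sigma,\xi)$ and use~\eqref{eq:line} with Fatou's lemma to get
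\[
\limsup_Tu_T(2\sigma)\leq-\frac{c\,\sigma}{4\pi^2}\int_\sigma^\xi\frac{\varrho(t)}{t^2}\,dt.
\]
Let $R>1$ be arbitrary. By~\eqref{eq:dini}, we can fix $\sigma$ so that the right-hand side is smaller than $-2R\sigma$. Then
\[
\nu([T,RT])\leq\e^{2R\sigma T}G_T(2\sigma)\xrightarrow[T\to+\infty]{}0.
\]
Lemma~\ref{lem:hole} with $a=T$ and $b=RT$ gives $\limsup_{\eta\uparrow\xi}\V(\eta)\geq R/8-1$. Since $R$ is arbitrary, $\V$ is unbounded near $\xi$, a contradiction. \qed

\subsubsection*{Overconvergence in a sector}

The two other sufficient conditions rest on the following estimate. Let $1<p'<p<3$ and $r\in(0,\xi)$. Suppose that $F$ is holomorphic on a neighborhood of $\Sigma=\{0<|s|\leq r,\ |\arg s|\leq p\pi/2\}$, and set
\[
m_T(h)=\max\Big(0,\ \sup_{s\in\Sigma,\ |s|\geq h}u_T(s)\Big).
\]

\begin{lemma}
\label{lem:over}
There are constants $C,c_1>0$ and $r'\in(0,r/2)$ such that, for all large $T$, whenever $0<h\leq|s|\leq r'$ and $|\arg s|\leq p'\pi/2$,
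\[
\max\big(|G_T(s)|,\ |F(s)-F_T(s)|\big)\leq\exp\Big(T\big[m_T(h)+Ch^{1/p}-c_1|s|^{1/p}\big]\Big).
\]
\end{lemma}

\begin{proof}
Let $H$ be the harmonic measure in $\Sigma$ of the arc $\{|s|=r,\ |\arg s|\leq\pi/3\}$. By~\eqref{eq:small}, $u_T\leq-cr/3$ on this arc for large $T$. By Lemma~\ref{lem:harm} in Appendix~\ref{sec:appendix}, $H(s)$ is comparable to $\Re s^{1/p}$ for $|s|\leq r/2$. The subharmonic function $u_T+(cr/3)H$ is therefore at most $m_T(h)+Ch^{1/p}$ on the boundary of $\Sigma\cap\{|s|\geq h\}$, hence also inside.

For $|\arg s|\leq p'\pi/2$ we have $\Re s^{1/p}\geq|s|^{1/p}\cos(p'\pi/(2p))$. So there is $c_1>0$ such that, for these arguments and $h\leq|s|\leq r/2$,
\[
u_T(s)\leq m_T(h)+Ch^{1/p}-2c_1|s|^{1/p}.
\]
By~\eqref{eq:split}, $|F-F_T|\leq\e^{T|s|}|G_T|$. It remains to choose $r'$ so that $|s|\leq c_1|s|^{1/p}$ for $|s|\leq r'$, which is possible because $p>1$.
\end{proof}

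\subsubsection*{Reaching the real axis: proof of Theorem~\ref{th:turn}(i)}

The hypothesis allows us to apply Lemma~\ref{lem:over} with $p'=2$ and some $p\in(2,3)$. Fix $h\in(0,r')$ with $Ch^{1/p}<c_1(r')^{1/p}$. By~\eqref{eq:compact}, $m_T(h)\to0$. The lemma at $s=r'\e^{i\pi}$ then shows that $F_T(-r')$ converges to the finite value $F(r'\e^{i\pi})$. On the other hand, $F_T(-r')\to M(\xi+r')=+\infty$ by monotone convergence, a contradiction. \qed

\subsubsection*{Polynomial widening: proof of Theorem~\ref{th:power}(i)}

After reducing the sector, we may choose $p_\gamma<p'<p<2$ and $r$ as above, with $|F(s)|\leq C|s|^{-A}$ on $\Sigma$. Take $h=T^{-2}$, so that $Th^{1/p}\leq1$. From~\eqref{eq:global} with $\eps=1/T$ we get $Tm_T(h)\leq C\log T$. For large $T$, Lemma~\ref{lem:over} becomes
\begin{equation}
\label{eq:tempered}
\max\big(|G_T(s)|,\ |F(s)-F_T(s)|\big)\leq T^C\e^{-c_1T|s|^{1/p}},\qquad T^{-2}\leq|s|\leq r',\quad|\arg s|\leq p'\pi/2.
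\end{equation}

We first widen the gap to the right. Let $b=T^{p'}$. Using~\eqref{eq:tempered} at $s=1/b$,
\begin{equation}
\label{eq:right}
\nu([T,b])\leq\e\,G_T(1/b)\leq T^C\exp\big(-c_1T^{1-p'/p}\big).
\end{equation}

To widen it to the left, consider $F_T$ on the complementary sector
\[
\Sigma'=\{|s|\leq r',\ |\arg(-s)|\leq(2-p')\pi/2\}.
\]
On $\Sigma'$ we have $\Re s\leq0$, so~\eqref{eq:apriori} with $\eps=1/T$ gives $|F_T(s)|\leq T^C\e^{T|s|}$. On the two radii bounding $\Sigma'$ we have the better bound $|F_T|\leq T^C$. This follows from the previous inequality when $|s|\leq T^{-2}$, and otherwise from~\eqref{eq:tempered} and the bound on $F$. Let $H$ be the harmonic measure in $\Sigma'$ of its circular arc. The maximum principle gives
\[
\log|F_T|\leq C\log T+r'TH\quad\text{on }\Sigma'.
\]
By Lemma~\ref{lem:harm}, $H(-z)\leq Cz^{1/(2-p')}$ for small $z>0$. For $z=T^{-(2-p')}$ we thus have $F_T(-z)\leq T^C$. With $a=T^{2-p'}\log^2T$, it follows that
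\begin{equation}
\label{eq:left}
\nu([a,T))\leq\e^{-za}F_T(-z)\leq T^C\e^{-\log^2T}.
\end{equation}

By~\eqref{eq:right} and~\eqref{eq:left}, $\nu([a,b])$ decays faster than any power of $T$. Lemma~\ref{lem:hole} provides points $\eta\uparrow\xi$ at which
\[
\lambda_\alpha'(\eta)=2T^{2-p'}\log^2T,\qquad 1+\V(\eta)\geq\frac{T^{2(p'-1)}}{8\log^2T}.
\]
The inequality $p'>p_\gamma$ is equivalent to $2(p'-1)>\gamma(2-p')$, so this contradicts $\V=\mathrm{O}((\lambda_\alpha')^\gamma)$. The argument is unchanged if $a$ is increased by a factor $1+\mathrm{o}(1)$ to make $2a$ of the form $(nx)^\alpha$, with $x>0$ fixed. \qed

\subsection{Construction of the counterexamples}

Let $\chi:[0,+\infty)\to[0,1]$ be measurable with $\int\chi=+\infty$. We take $X=\phi_{1/\alpha}(Y)$, where $Y$ has density $C_\chi\,\e^{-\xi|y|}\chi(|y|)$. Setting
\[
L_j(s)=\int_0^{+\infty}y^j\e^{-sy}\chi(y)\,dy,
\]
we have $M(\eta)=C_\chi\big(L_0(\xi-\eta)+L_0(\xi+\eta)\big)$. Hence Assumption~\ref{as:basic} holds and $M(\xi)=+\infty$. The second term is holomorphic for $\Re\eta>-\xi$, so continuing $M$ near $\xi$ amounts to continuing $L_0$ near $0$. Moreover, $M^{(j)}(\eta)\sim C_\chi L_j(s)$ as $s=\xi-\eta\downarrow0$, and therefore
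\begin{equation}
\label{eq:moments}
\lambda_\alpha'\sim\frac{L_1}{L_0},\qquad1+\V\sim\frac{L_0L_2}{L_1^2}.
\end{equation}
Suppose that, for some $c>0$ and arbitrarily large $T$,
\begin{equation}
\label{eq:chigap}
\chi\leq\e^{-cT}\quad\text{on }[T,(1+c)T).
\end{equation}
Then $\proba(Y\geq T)\leq C\big(\e^{-(\xi+c)T}+\e^{-\xi(1+c)T}\big)$, so $Y$ has gaps and $X$ is a counterexample by Lemma~\ref{lem:gaps}.

We will twice rotate the line of integration, as follows. Let $q>1$, and let $f$ be holomorphic and bounded by $1$ on $|\arg y|<\pi/(2q)$. For $|\theta|<\pi/(2q)$, the integral of $\e^{-sy}f(y)$ along the ray $\arg y=\theta$ is holomorphic on the half-plane $\Re(s\e^{i\theta})>0$, where it is bounded by $1/\Re(s\e^{i\theta})$. By Cauchy's theorem, it does not depend on $\theta$ when $s>0$. Consequently,
\begin{equation}
\label{eq:rotate}
\int_0^{+\infty}\e^{-sy}f(y)\,dy\ \text{ continues to }|\arg s|<\frac\pi2+\frac\pi{2q},\ \text{ and is }\mathrm{O}(1/|s|)\text{ in each smaller sector.}
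\end{equation}

\subsubsection*{A Blaschke product: proof of Theorem~\ref{th:power}(ii)}

Let $p=p_\gamma$ and $q=1/(p-1)>1$. For integers $T_k$, write $a_k=T_k^{2-p}$ and $b_k=T_k^p$, so that $b_k/a_k=a_k^\gamma$. We choose them with $T_1^{p-1}\geq2$ and $a_{k+1}\geq2b_k$. Then $2a_k\leq T_k\leq b_k/2$, and each of the three sequences grows by a factor at least $8$ at each step. Define
\[
\chi(y)=\prod_{k\geq1}\left(\frac{T_k^q-y^q}{T_k^q+y^q}\right)^{2T_k}.
\]
Since $\sum_kT_k^{1-q}<+\infty$, the product converges locally uniformly on $|\arg y|<\pi/(2q)$, where each factor has modulus at most $1$. It is non-negative for $y>0$. By~\eqref{eq:rotate}, $L_0$ has a tempered continuation of opening $(1+1/q)\pi=p\pi$. On $[T_k,2T_k]$ we have $\chi\leq\big((2^q-1)/(2^q+1)\big)^{2T_k}$, so~\eqref{eq:chigap} holds.

To estimate $\V$ we need a lower bound on $\chi$. Put
\[
g_k(y)=T_k\min(y/T_k,T_k/y)^q=\min(y/a_k,b_k/y)^q.
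\]
As $\log\frac{1+x}{1-x}\leq3x$ on $[0,1/2]$, the $k$-th factor is at least $\e^{-6g_k(y)}$ outside $(T_k/2,2T_k)$. On $[b_{k-1},a_{k+1}]$, the geometric growth of the sequences gives $\sum_{j\neq k}g_j\leq3$. Hence
\begin{equation}
\label{eq:chilow}
\chi\geq\e^{-18-6g_k}\quad\text{on }[b_{k-1},a_{k+1}]\setminus(T_k/2,2T_k).
\end{equation}
In particular $\chi\geq\e^{-24}$ on $[a_k/2,a_k]$ for $k\geq2$, so that $\int\chi=+\infty$ as required.

Fix $\kappa\in(0,1)$ and set $\delta=\kappa^{q+1}/6$. Let $\ell=1/s$ be large, and let $k$ be such that $a_k\leq\ell<a_{k+1}$. We distinguish two cases.

If $\ell\geq\delta b_k$, then~\eqref{eq:chilow} bounds $\chi$ below on $[\ell/2,\ell]$ by a positive constant depending on $\kappa$. So $L_j(s)$ is comparable to $\ell^{j+1}$ for $j\leq2$, and $\V$ is bounded by a constant depending on $\kappa$.

If $\ell\leq\delta b_k$, all the constants that follow are independent of $\kappa$. The interval $[a_k/2,a_k]$ gives $L_1\geq a_k^2/C$, and thus
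\[
L_0\leq a_k+L_1/a_k\leq CL_1/a_k.
\]
Let $y_0=\kappa b_k$, so that $y_0/\ell\geq6\kappa^{-q}\geq1$. Applying~\eqref{eq:chilow} on $[y_0,2y_0]$, we find
\[
L_1\geq\e^{-18}y_0^2\exp\big(-6\kappa^{-q}-2y_0/\ell\big)\geq\e^{-18}y_0^2\,\e^{-3y_0/\ell}.
\]
Therefore
\[
L_2\leq3y_0L_1+\int_{3y_0}^{+\infty}y^2\e^{-y/\ell}\,dy\leq3y_0L_1+17y_0^3\,\e^{-3y_0/\ell}\leq C\kappa b_kL_1.
\]
By~\eqref{eq:moments}, $\lambda_\alpha'\geq a_k/C$ and $\V\leq C\kappa b_k/a_k=C\kappa a_k^\gamma\leq C\kappa(\lambda_\alpha')^\gamma$.

Since $\lambda_\alpha'\to+\infty$, the two cases together give $\limsup_{\eta\uparrow\xi}\V/(\lambda_\alpha')^\gamma\leq C\kappa$. We conclude by letting $\kappa\to0$. \qed

\subsubsection*{Removing bumps with small Laplace transforms}

The last two counterexamples share a construction. Let $K\subset\C\setminus\{0\}$ be compact. A pair of random variables $(U,W)$ is \emph{adapted} to $K$ if
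\[
0<u_0\leq U\leq u_1<w_0\leq W\leq w_1
\]
for some constants $u_0,u_1,w_0,w_1$, and if $|\E[\e^{-sU}]|<1$ and $|\E[\e^{-sW}]|<1$ on $K$. Let $U_n$ and $W_n$ be sums of $n$ independent copies of $U$ and $W$, and set
\[
\beta(y)=\proba(U_n\leq y)-\proba(W_n\leq y).
\]
This function takes its values in $[0,1]$, equals $1$ on $[nu_1,nw_0)$ and vanishes outside $[nu_0,nw_1]$. Its Laplace transform is the entire function
\[
\hat\beta(s)=\frac{\E[\e^{-sU}]^n-\E[\e^{-sW}]^n}{s},
\]
which tends to $0$ uniformly on $K$ as $n\to+\infty$.

Now let $K_1\subset K_2\subset\cdots$ be compact sets with adapted pairs, the ratio $w_0/u_1$ being the same for all $k$. We choose $n=n_k$ inductively, so large that the corresponding function $\beta_k$ satisfies $|\hat\beta_k|\leq2^{-k}$ on $K_k$, and that the intervals $[A_k,B_k]=[n_ku_0,n_kw_1]$ satisfy $A_{k+1}\geq2B_k$. The ratio $B_k/A_k$ does not depend on $n_k$, and any larger choice of $n_k$ is allowed. Set
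\[
\chi=1-\sum_{k\geq1}\beta_k,\qquad\text{so that}\qquad L_0(s)=\frac1s-\sum_{k\geq1}\hat\beta_k(s)\quad\text{for }\Re s>0.
\]
Then $0\leq\chi\leq1$, $\chi=1$ on $(A_k/2,A_k)$, and~\eqref{eq:chigap} holds, so $X$ is a counterexample. The series converges uniformly on each $K_k$, which will provide the continuation of $L_0$.

\subsubsection*{Narrow gaps: proof of Theorem~\ref{th:dini}(ii)}

We build the pairs by convolution over dyadic scales, in the spirit of Ingham~\cite{Ingham}. Let $\psi_j=\psi(2^{1-j})$. The hypotheses on $\psi$ imply $\sum_j2^j\psi_j<+\infty$ and $\psi(t)=\mathrm{o}(t)$. Fix $\delta\in(0,1/3)$, and $j_0$ such that $\sum_{j\geq j_0}2^j\psi_j\leq\delta/(12\pi)$. Set
\[
R_j=\{2^{-j-1}\leq\Im s\leq2^{-j},\ |\Re s|\leq\psi_j\},\qquad K_k=R_{j_0}\cup\dots\cup R_{j_0+k}.
\]
Given $k$ and $T>0$, let $Z$ be a sum of independent variables, of which $N_j=\lfloor6T\psi_j\rfloor+1$ are uniform on $\{0,2^j\pi\}$ for each $j_0\leq j\leq j_0+k$. We take $T$ so large that
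\[
\sum_jN_j2^j\pi\leq\delta T/2+2^{j_0+k+1}\pi\leq\delta T.
\]
Define
\[
U=T+Z\in[T,(1+\delta)T],\qquad W=(1+2\delta)T+Z\in[(1+2\delta)T,(1+3\delta)T].
\]
For $s\in R_j$, a summand uniform on $\{0,l\}$ contributes to the Laplace transform the factor $(1+\e^{-sl})/2$, whose modulus is at most $\e^{l\psi_j}$. When $l=2^j\pi$ we have $\Re\,\e^{-sl}\leq0$, and the bound improves to $\e^{l\psi_j}/\sqrt2$. The transforms of $U$ and $W$ are therefore bounded on $R_j$ by
\[
\e^{2T\psi_j}\,2^{-N_j/2}<1,
\]
because $N_j>6T\psi_j$ and $\log2>2/3$. So $(U,W)$ is adapted to $K_k$, with $w_0/u_1=(1+2\delta)/(1+\delta)$.

For small $t$, the points of the disc $|s-it|<\psi(t)$ satisfy $t/2\leq\Im s\leq3t/2$. If such a point has $\Im s\in[2^{-j-1},2^{-j}]$, then $t\leq2^{1-j}$, so that $|\Re s|\leq\psi_j$. The disc is thus contained in some $K_k$, and $\varrho(t)\geq\psi(t)$.

Finally, $B_k=(1+3\delta)A_k$ and $A_{k+1}\geq2A_k$. For $j\leq3$ and $s>0$, this gives
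\[
0\leq j!-s^{j+1}L_j(s)\leq3\delta\sum_ksA_k(2sA_k)^j\e^{-sA_k}\leq C\delta,
\]
with an absolute constant $C$. For $\eta=\xi-s$ close enough to $\xi$, it follows that $s^jM^{(j)}(\eta)/M(\eta)=j!+\mathrm{O}(\delta)$ for $j\leq3$. Hence $\V=1+\mathrm{O}(\delta)$ and $s^3\lambda_\alpha'''=2+\mathrm{O}(\delta)$. It remains to take $\delta$ small. \qed

\subsubsection*{Slowly widening gaps: proof of Theorem~\ref{th:turn}(ii)}

Let $K_k=\{1/k\leq|s|\leq k,\ |\arg s|\leq\pi-1/k\}$. Given $k$, choose $q>1$ such that $\pi/2+\pi/(2q)>\pi-1/k$. By~\eqref{eq:rotate} with $f(y)=\e^{-y^q}$, a large enough multiple $Z_0$ of a positive variable with density proportional to $f$ satisfies $|\E[\e^{-sZ_0}]|\leq1/4$ on $K_k$. All the exponential moments of $Z_0$ are finite. So for $D$ large, $Z=\min(Z_0,D)$ satisfies $|\E[\e^{-sZ}]|\leq1/3$ on $K_k$.

Let $Z_1,\dots,Z_J$ be independent copies of $Z$, where $3^J>\e^{2k(D+1)}$, and set
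\[
U=\frac1k+Z,\qquad W=2(D+1)+Z_1+\dots+Z_J.
\]
On $K_k$, their transforms are bounded by $\e/3$ and $\e^{2k(D+1)}3^{-J}$ respectively. The pair is thus adapted, with $u_1=D+1$ and $w_0=2u_1$. The sets $K_k$ exhaust $\C\setminus(-\infty,0]$, so $L_0$ extends to this domain and $M$ extends as announced.

Let $\rho_k=B_k/A_k$ and $\ell=1/s\in[A_k,A_{k+1})$. If $\ell\geq2B_k$, then $\chi=1$ on $(\ell/2,\ell)$. Otherwise we use that $\chi=1$ on $(A_k/2,A_k)$ and that $A_k\geq\ell/(2\rho_k)$. In both cases $L_1\geq\ell^2/(C\rho_k^2)$, while $L_0\leq\ell$ and $L_2\leq2\ell^3$. For large $k$, \eqref{eq:moments} gives
\[
\V\leq C\rho_k^4,\qquad\lambda_\alpha'\geq\frac{A_k}{C\rho_k^2},
\]
with an absolute constant $C$. Since $\rho_k$ does not depend on $n_k$, we can take $n_k$ so large that $\omega\big(A_k/(k\rho_k^2)\big)\geq k\rho_k^4$. Then $\V\leq\omega(\lambda_\alpha')$ near $\xi$. \qed

\section{Discussion}
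\label{sec:discussion}

For a symmetric variable with a steep scaled free energy, an upper bound on the relative variance excludes wide gaps in the distribution, whereas narrow gaps are enough to destroy the LDP. Analytic continuation excludes the narrow ones. Under~\eqref{eq:dini}, a gap at $T$ extends to $[T,RT]$ for every $R$. Under a tempered continuation of opening $p\pi$ with $p<2$, it extends essentially to $[T^{2-p},T^p]$. The thresholds in Theorems~\ref{th:dini} and~\ref{th:power} are the points where the two restrictions leave no room for a gap.

Our conditions are sharp over classes of distributions, and are not necessary for an individual law. Two questions about sharpness remain open. First, Theorem~\ref{th:dini}(ii) treats monotone minorants of $\varrho$, and we do not know whether it holds for every Lipschitz minorant with a convergent integral. When $\varrho(t)$ is the distance from $t$ to a sequence $t_k\downarrow0$, condition~\eqref{eq:dini} holds as soon as $\sum_k(1-t_{k+1}/t_k)^2=+\infty$. This resembles the condition in Beurling's gap theorem~\cite{Koosis}, which suggests where a converse could be sought. Second, all our sufficient conditions apply when $\lambda_\alpha$ itself is continued (with $\e^{\lambda_\alpha}$ tempered in Theorem~\ref{th:power}), but we have not controlled the complex zeros of $M$ in the counterexamples. The absence of such zeros might lower the thresholds.

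Finally, the use of free energies in~\cite{Ferre} was motivated by correlated systems. The arguments behind the parts (i) involve the transform of a single variable, so they can also be tried on the contribution of one cycle of a regenerative process, when its transform is described by a differential or functional equation.

\appendix
\section{Auxiliary results}
\label{sec:appendix}

Recall that $(S_n)$ satisfies the LDP at speed $n^\alpha$ with a lower semicontinuous rate function $I$ if the lower limit of $n^{-\alpha}\log\proba(S_n\in B)$ is at least $-\inf_BI$ for every open set $B$, and its upper limit is at most $-\inf_BI$ for every closed set $B$.

\begin{proof}[Proof of Lemma~\ref{lem:gaps}]
We first show that, for all $x,a>0$,
\begin{equation}
\label{eq:trunc}
\limsup_{n\to+\infty}n^{-\alpha}\log\proba\Big(S_n\geq x,\ \max_{i\leq n}X_i\leq an\Big)\leq-\xi xa^{\alpha-1}.
\end{equation}
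Let $\tau_n=n^{(1-\alpha)/4}$ and $\eps\in(0,x)$. By symmetry and Hoeffding's inequality, the event $\sum_iX_i\ind_{\{|X_i|\leq\tau_n\}}\geq\eps n$ has probability at most $\exp(-\eps^2n^{(1+\alpha)/2}/2)$, which is negligible at speed $n^\alpha$. Outside this event, the one in~\eqref{eq:trunc} implies
\[
\sum_iX_i^\alpha\ind_{\{X_i>\tau_n\}}\geq(an)^{\alpha-1}\sum_iX_i\ind_{\{X_i>\tau_n\}}\geq(x-\eps)a^{\alpha-1}n^\alpha.
\]
For $0<\eta<\eta'<\xi$, the exponential moment of order $\eta$ of the left-hand side is at most $\big(1+M(\eta')\e^{-(\eta'-\eta)\tau_n^\alpha}\big)^n$, which tends to $1$. Markov's inequality gives~\eqref{eq:trunc} on letting $\eta\uparrow\xi$ and $\eps\downarrow0$.

Combining~\eqref{eq:trunc} for $a=x$ with a union bound and~\eqref{eq:limsup}, we see that the upper limit of $n^{-\alpha}\log\proba(S_n\geq x)$ is at most $-\xi x^\alpha$. By symmetry, $\proba(S_n\geq x)\geq\frac12\proba(X\geq nx)$. Using~\eqref{eq:limsup} and the monotonicity of the tail, we obtain
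\begin{equation}
\label{eq:always}
\forall\,x>0,\qquad\limsup_{n\to+\infty}n^{-\alpha}\log\proba(S_n\geq x)=-\xi x^\alpha.
\end{equation}

If $Y$ has no gaps, the same bounds show that~\eqref{eq:always} is a limit. As $\xi x^\alpha$ is strictly increasing, $\proba(x\leq S_n<x')$ has the same exponent as $\proba(S_n\geq x)$ for $0<x<x'$. With symmetry and the law of large numbers, this gives the lower bound for open sets. The upper bound follows by enclosing a closed set that avoids $0$ in the smallest set of the form $\{|y|\geq x\}$. Hence~\eqref{eq:LDP} holds.

If $Y$ has gaps, there is $\xi'>\xi$ such that $\proba(Y\geq T)\leq\e^{-\xi'T}$ for arbitrarily large $T$. Choose $a<1$ with $\xi'a^\alpha>\xi$, and take $n=\lceil T^{1/\alpha}/a\rceil$. A union bound and~\eqref{eq:trunc} give
\[
\liminf_{n\to+\infty}n^{-\alpha}\log\proba(S_n\geq1)\leq-\min(\xi'a^\alpha,\xi a^{\alpha-1})<-\xi.
\]
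An LDP with any rate function, applied to $(1,+\infty)$ and to $[x,+\infty)$ for $x>1$, would make this lower limit at least equal to the upper limit in~\eqref{eq:always}. Letting $x\downarrow1$ gives a contradiction.
\end{proof}

The next estimate on harmonic functions is standard.

\begin{lemma}
\label{lem:harm}
Let $p,r>0$, and let $H$ be a bounded positive harmonic function on $\{0<|s|<r,\ |\arg s|<p\pi/2\}$ that vanishes continuously on the two bounding radii for $|s|<r$. Then $H(s)/\Re s^{1/p}$ stays between two positive constants for $|s|\leq r/2$.
\end{lemma}

\begin{proof}
In the variable $w=s^{1/p}$, the sector is a half-disc. By Schwarz reflection, $H$ extends harmonically to the disc as an odd function of $\Re w$, so $H/\Re w$ is continuous on the disc. It is positive off the diameter, and also on the diameter by Hopf's lemma. The claim follows by compactness.
\end{proof}

We finally check that the statement of~\cite[Theorem~1]{Ferre} is unaffected by our counterexamples. The argument uses the classical gamma limit for exponential families~\cite{BKR}, and is close to the use of Karamata's theorem in~\cite{BF}.

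\begin{lemma}
\label{lem:limit}
Let Assumption~\ref{as:basic} hold with $M(\xi)=+\infty$. If $\V$ has a finite limit $v$ at $\xi$, then~\eqref{eq:LDP} holds.
\end{lemma}

\begin{proof}
Let $Y_\eta$ have the tilted law of Lemma~\ref{lem:hole}, and let $y=\lambda_\alpha'(\eta)\to+\infty$. Since $(1/\lambda_\alpha')'=-\V$, we have $y/\lambda_\alpha'(\eta-u/y)\to1+vu$ locally uniformly in $u\geq0$. Hence, for $t\geq0$,
\[
\log\E\big[\e^{-tY_\eta/y}\big]=\lambda_\alpha(\eta-t/y)-\lambda_\alpha(\eta)\longrightarrow-\int_0^t\frac{du}{1+vu}.
\]
For large $y$, the negative values of $Y_\eta$ contribute at most $1/M(\eta)$ to this expectation, and $1/M(\eta)\to0$. So $Y_\eta/y$ converges in law to a gamma variable of mean $1$, or to $1$ if $v=0$. For each $\eps\in(0,1)$, the mass $\nu([(1-\eps)y,(1+\eps)y])$ is therefore bounded below as $y\to+\infty$. Thus $\proba(Y\geq(1-\eps)y)\geq c_\eps\e^{-\xi(1+\eps)y}$ for large $y$. It follows that $Y$ has no gaps, and Lemma~\ref{lem:gaps} concludes the proof.
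\end{proof}

\end{document}
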